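\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\newcommand{\boxit}[1]{\par\medskip\noindent\fbox{\parbox{0.97\textwidth}{#1}}\par\medskip}

\title{List-Decodable Gaussian Mean Estimation with Optimal Error\\ in Smoothed Polynomial Time}
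\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In {\em list-decodable Gaussian mean estimation}, an $\alpha$-fraction of a data set in $\R^n$ is drawn from $N(\mu,I)$, the rest is arbitrary, and we want a short list containing an approximation to $\mu$. The optimal error is $\Theta(\sqrt{\log(1/\alpha)})$. The known algorithms that attain it take quasi-polynomial time, and a Statistical Query (SQ) lower bound indicates that polynomial time allows only error $\alpha^{-\Omega(1)}$. We show that this barrier disappears if the outliers, which remain arbitrary, are fixed before the parameter receives an inverse-polynomial random perturbation.

\medskip\noindent{\bf Mean Estimation.}
We give a $\poly(n/(\alpha\sigma))$ time algorithm with the following property. For every fixed set of outliers, and for every $\mu$ outside an exceptional set of volume at most $\sigma^n$ per unit cube, it returns $O(1/\alpha)$ vectors, one of which is with high probability within $O(\sqrt{\log(1/\alpha)})$ of $\mu$. The exceptional set depends on the outliers. In particular, the optimal error is attainable in smoothed polynomial time. For small $\sigma$ we show that this error remains optimal in the smoothed model, and that SQ algorithms need a polynomial dependence on $1/\sigma$.

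\medskip\noindent{\bf Linear Regression.}
For list-decodable linear regression with standard Gaussian covariates, the worst-case SQ complexity is $n^{\poly(1/\alpha)}$. Suppose that the regressor is drawn uniformly from a cube of side $\sigma$ inside the unit ball after the outliers are fixed, and that the label noise is Gaussian with standard deviation at most $\eps$, where $\eps\ge n^{-O(1)}$. We obtain error $O(\eps/\alpha)$ with $O(1/\alpha)$ hypotheses in time $\poly(n/(\alpha\sigma))$.

\medskip
Our main tool is a way to compress moment tensors of high order when most of the data is corrupted. It replaces the positivity available for clean mixtures by the adversary's inability to predict a held-out coordinate of the parameter.
\end{abstract}

\section{Introduction}

\subsection{Background}

We study how quickly one can locate a Gaussian population that forms a small minority of a high-dimensional data set. We call the samples from this population {\em inliers} and all other points {\em outliers}. The outliers can imitate about $1/\alpha$ further populations of the same kind, so the algorithm is allowed to answer with a list~\cite{BBV08,CSV17}. We consider two problems.

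\boxit{{\bf Problem 1: List-Decodable Gaussian Mean Estimation.}
The input is a multiset of points in $\R^n$, at least an $\alpha$-fraction of which are independent samples from $N(\mu,I)$. The output is a short list of vectors. Its error is the Euclidean distance from $\mu$ to the nearest one.}

\boxit{{\bf Problem 2: List-Decodable Linear Regression.}
The input is a multiset of pairs $(x,y)\in\R^n\times\R$, at least an $\alpha$-fraction of which are independent samples with $x\sim N(0,I)$ and $y=\langle\beta,x\rangle+N(0,s^2)$. The output is a short list of vectors. Its error is the Euclidean distance from $\beta$ to the nearest one.}

\subsection{Mean Estimation Beyond the Worst Case}

Diakonikolas, Kane and Stewart~\cite{DKS18} showed that the optimal error for Problem~1 with $\poly(1/\alpha)$ hypotheses is $\Theta(\sqrt{\log(1/\alpha)})$, and asked what error is achievable efficiently. They obtained error $\tilde O_d(\alpha^{-1/(2d)})$ in time $(nd/\alpha)^{O(d)}$. The optimal error is now known to be attainable in quasi-polynomial time~\cite{KSS18,DKKPP22}. They also proved that SQ algorithms need complexity $n^{\Omega(d)}$ to reach error $c_d\alpha^{-1/d}$. For such algorithms there is therefore an exponential gap between the optimal error and the error achievable in polynomial time.

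In the hard instances, the outliers cancel the first $d$ moments of the inliers exactly. To do so they must be tailored to $\mu$. A main motivation for Problem~1, however, is to find one Gaussian population among others about which nothing is known. Such populations can have any shape and can overlap the Gaussian, but there is no reason for them to encode its mean to many digits. An attacker who estimates $\mu$ from data has only finite precision as well. It is not clear that imprecision helps the learner: an adversary who cannot cancel a signal can still try to bury it under much larger spurious ones.

\begin{question}\label{q:mean}
Suppose that the outliers are arbitrary, but are chosen by an adversary who knows $\mu$ only up to inverse-polynomial precision. Can the optimal error be achieved in time $\poly(n/\alpha)$?
\end{question}

\subsection{Linear Regression Beyond the Worst Case}

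The gap is larger for Problem~2. The known algorithms~\cite{KKK19,RY20,IK22} take time at least $n^{\poly(1/\alpha)}$. For example, \cite{KKK19} obtains error $O(s/\alpha)$ with $O(1/\alpha)$ hypotheses in time $(n/\alpha)^{O(1/\alpha^8)}$. For $\|\beta\|\le1$ and $s\le\alpha$, an SQ algorithm with error $1/4$ needs tolerance $n^{-\Omega(1/\sqrt\alpha)}/s$, unless its list or its number of queries has size $2^{n^{\Omega(1)}}$~\cite{DKPPS21}. This bound also rests on exact moment matching.

\begin{question}\label{q:reg}
Does the exponential dependence on $1/\alpha$ survive a small random perturbation of $\beta$?
\end{question}

\subsection{Our Contributions}

In all our results, the algorithm specifies a number $N$ and a multiset $E$ of at most $(1-\alpha)N$ outliers is fixed. The input consists of $E$ together with $N-|E|$ fresh inliers, without labels saying which are which.

\paragraph{Mean Estimation.}
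Our main theorem answers Question~\ref{q:mean} affirmatively. It says that no set of outliers can hide more than an exponentially small volume of means.

\begin{theorem}[Optimal Error for Almost All Means]\label{thm:main}
There is an algorithm that, given $\alpha,\sigma,\delta\in(0,1/2]$, takes $N=\poly(n/(\alpha\sigma\delta))$ points, runs in time $\poly(N)$, and outputs $O(1/\alpha)$ vectors, with the following guarantee. For every multiset $E\subset\R^n$ of at most $(1-\alpha)N$ outliers there is a set $Z_E\subset\R^n$ such that:
\begin{enumerate}
\item $\vol(Z_E\cap Q)\le\sigma^n$ for every axis-parallel unit cube $Q$.
\item If $\mu\notin Z_E$ and the inliers are drawn from $N(\mu,I)$, then with probability at least $1-\delta$ the error is $O(\sqrt{\log(1/\alpha)})$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
In each of the following settings, error $O(\sqrt{\log(1/\alpha)})$ is achievable with $O(1/\alpha)$ hypotheses, success probability $1-\delta$, and $\poly(n/(\alpha\sigma\delta))$ samples and time.
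\begin{itemize}
\item[(a)] {\em (Smoothed mean.)} An adversary chooses $\mu_0$ and $E$, and then $\mu$ is drawn from $N(\mu_0,\sigma^2I)$.
\item[(b)] {\em (Limited information.)} The mean is uniform in an axis-parallel unit cube, and $E$ is a function of an arbitrary message of $n\log_2(1/\sigma)$ bits about $\mu$.
\item[(c)] {\em (Mixtures.)} The points are drawn from $w_0X_0+\sum_{i\ge1} w_iN(\mu_i+\xi_i,I)$, where $X_0$ is any fixed distribution, $w_i\ge2\alpha$ for $i\geq 1$, and the $\xi_i\sim N(0,\sigma^2I)$ are independent. Here one list approximates all the means $\mu_i+\xi_i$.
\end{itemize}
\end{corollary}

\paragraph{\em Discussion and Comparison to Prior Work.}
To our knowledge, this is the first polynomial-time algorithm with dimension-independent error $\alpha^{-o(1)}$ that assumes nothing about the shape of the outliers. The error and the list size do not depend on $\sigma$. Thus the perturbation in (a) may have norm $n^{-100}$, far too small to move the inliers away from the outliers. Part (a) also covers an attacker who builds $E$ from polynomially many clean samples of its own when $\mu\sim N(0,I)$, because the posterior of $\mu$ is then a spherical Gaussian of inverse-polynomial variance.

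The theorem is not a worst-case guarantee. The algorithms of~\cite{DKS18,KSS18,DKKPP22} tolerate an adversary who knows $\mu$ exactly and inspects the inliers, and ours does not. The exponents of our polynomials are large, and we have not optimized them.

\paragraph{Linear Regression.}
The same tools give a negative answer to Question~\ref{q:reg}, for any accuracy that is inverse-polynomial in the dimension.

\begin{theorem}[Smoothed List-Decodable Regression]\label{thm:reg}
Fix $\gamma\ge1$. There is an algorithm that, given $\alpha,\sigma\in(0,1/2]$ and $n^{-\gamma}\le\eps\le1$, uses $(n/(\alpha\sigma))^{O(\gamma^2)}$ samples and time and has the following guarantee for Problem~2. Let the outliers be arbitrary and fixed, let $s\le\eps$, and let $\beta$ be uniform in an unknown axis-parallel cube of side $\sigma$ contained in the unit ball. With probability at least $0.9$, the algorithm returns a list of size $(n/(\alpha\sigma))^{O(\gamma^2)}$ with error $O(\eps)$, and a sublist of size $O(1/\alpha)$ with error $O(\eps/\alpha)$.
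\end{theorem}

For $s=\eps$, the sublist has the same size and error as the output of~\cite{KKK19}, while the dependence of the running time on $1/\alpha$ drops from exponential to polynomial. Unlike in Theorem~\ref{thm:main}, we do not show that the exceptional regressors are exponentially rare.

\paragraph{Lower Bounds.}
Section~\ref{sec:lb} shows that two features of Theorem~\ref{thm:main} are needed. First, if $n\ge\poly(1/\alpha)$ and $\sigma\le n^{-2}$, then no algorithm with polynomially many samples and $\poly(1/\alpha)$ hypotheses has error $o(\sqrt{\log(1/\alpha)})$ in the smoothed model (Proposition~\ref{prop:lb}). In this regime smoothing removes the computational barrier and leaves the statistical one in place. Second, for $\sigma=n^{-\gamma}$ and small constant $\alpha$, an SQ algorithm with polynomially many queries needs tolerance at most $\sigma\sqrt n$ (Proposition~\ref{prop:sq}).

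\subsection{Related Work}

\noindent{\bf Robust Estimation.}
Efficient high-dimensional robust estimation began with~\cite{DKKLMS16,LRV16}, and we use a standard weighted form of the filter of~\cite{DKKLMS16}. Chen, Compton, Kane and Li~\cite{CCKL25} obtain arbitrarily small error for Problem~1 with longer lists, in time that is super-polynomial when $\alpha\to0$. They filter until the Hermite moment tensors have bounded Frobenius norm and then keep the large singular directions. Our compression step does the same within a space of polynomial dimension.

\medskip\noindent{\bf Learning Mixtures.}
Liu and Li~\cite{LL22} introduced nested projections of moment tensors to cluster clean spherical mixtures in polynomial time, and Diakonikolas and Kane~\cite{DK24} developed this into a general method. These are the closest algorithms to ours. They rely on the moment matrices being positive combinations of a few rank-one matrices, which fails in the presence of outliers. Densities given by positive semidefinite quadratic forms were studied in~\cite{MBR20}. Chen and Kalavasis~\cite{CK26} learn Gaussian mixtures by approximating square roots of likelihood ratios with polynomials and fitting such a density by maximum likelihood. We fit a density of this kind to corrupted data, using compressed features.

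\medskip\noindent{\bf Smoothed Analysis.}
Smoothed analysis is due to Spielman and Teng~\cite{ST04}. It has been applied to decision trees~\cite{KST09} and to Gaussian mixtures~\cite{BCMV14,GHK15}. In the mixture results every component is Gaussian, every component is perturbed, and the number of components is at most polynomial in the dimension. Theorem~\ref{thm:main} needs none of these conditions.

\subsection{Detailed Overview of Techniques}

\paragraph{Compression without Positivity.}
Suppose that we have centered the data so that $\|\mu\|=O(\sqrt{\log(1/\alpha)})$, and let $a$ be the unit vector along $(1,\mu/(2\sqrt D))$, where $D$ is polylogarithmic in $1/\alpha$. We look for a subspace of polynomial dimension that nearly contains $a^{\otimes D}$. As in~\cite{LL22}, we build it in stages. If $V$ nearly contains $a^{\otimes j}$, then $V\otimes V$ nearly contains $u=a^{\otimes 2j}$, and we must shrink $V\otimes V$ without losing $u$.

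The data provide a moment matrix $J+\zeta uu^T$, where $J$ comes from the outliers. After filtering, it has bounded Frobenius norm and hence few large eigenvalues. The adversary may choose $J=-\zeta uu^T$, in which case $u$ is invisible. Our starting point is that, however $J$ is chosen, $u$ can escape the large eigenspaces only when $\zeta$ lies in one short interval. It therefore suffices to make $\zeta$ unpredictable. We do this by weighting each point $x$ by $\cos x_t$, where $t$ is a coordinate that we have held out. This multiplies $\zeta$ by a constant times $\cos\mu_t$.

\paragraph{Keeping the Coefficient Unpredictable.}
The matrix $J$ depends on the filter and on $V$, both of which are computed from data that include the inliers. So the algorithm itself could make $J$ depend on $\mu_t$. To prevent this, we estimate only half of the coordinates of $\mu$ at a time, and each stage draws its coordinates $t$ from those that have not yet been read. The forbidden interval for $\mu_t$ is then a function of other coordinates of $\mu$. The means for which many coordinates fall in their forbidden intervals have exponentially small volume.

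\paragraph{From a Subspace to the Optimal Error.}
The tensor $a^{\otimes D}$ approximates the square root of the likelihood ratio of the inliers. Our subspace therefore defines a convex family of densities that nearly contains the inlier density. The maximum likelihood fit to the {\em corrupted} data within this family is at least $\Omega(\alpha)$ times the inlier density at most inliers. A martingale argument then shows that one of its conditional means estimates $\mu$ to within $O(\sqrt{\log(1/\alpha)})$. The constant does not depend on the dimension of the subspace or on the initial radius. Hence we can halve the radius repeatedly, and $\sigma$ does not enter the error.

\paragraph{Regression.}
Weighting by $e^{\ii\lambda y}$ again produces a rank-one moment tensor. The new difficulty is that held-out coordinates act as label noise. We hold out only logarithmically many, subtract a coarse guess of their contribution, and use the randomness that remains below the resolution of the guess.

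\subsection{Organization}
Section~\ref{sec:prelim} contains preliminaries. Section~\ref{sec:mean} proves Theorem~\ref{thm:main} and Corollary~\ref{cor:main}, and Section~\ref{sec:reg} proves Theorem~\ref{thm:reg}. The lower bounds are in Section~\ref{sec:lb}, and Appendix~\ref{app:list} explains how to shorten lists.

\section{Definitions and Preliminaries}\label{sec:prelim}

\subsection{Notation and Basic Definitions}
We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm, with inner product $\langle Z,W\rangle=\Tr(Z^*W)$. For $A\subseteq[n]$, $x_A$ is the restriction of $x$ to the coordinates in $A$. All cubes are axis-parallel. We count real arithmetic operations, and assume exact eigendecompositions, elementary functions and Gaussian sampling.

\begin{definition}[Spread Vector]
A random vector in $\R^n$ is {\em $\sigma$-spread} if it takes values in a unit cube and has density at most $\sigma^{-n}$.
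\end{definition}

\paragraph{Batches.}
Our algorithms permute the input at random and cut it into {\em batches} of a polynomially large size $m$. By a Chernoff bound, every batch contains at least $\alpha m/2$ inliers, except with negligible probability. We condition on the permutation, which is independent of the parameter, and rename $\alpha/2$ as $\alpha$. Thus each batch consists of fixed outliers and at least $\alpha m$ fresh inliers. We set
\[ r_0=\sqrt{10\ln(40000/\alpha)}. \]

\subsection{Basic Facts}
The first fact is a standard way to split a Gaussian sample, sometimes called data fission~\cite{LDWR21}. It follows by computing covariances.

\begin{fact}\label{fact:split}
Let $x\sim N(\nu,I)$, and let $g_1,\dots,g_q\sim N(0,I)$ be independent with average $\bar g$. Then the vectors $z_j=x/\sqrt q+g_j-\bar g$ are independent, have law $N(\nu/\sqrt q,I)$, and sum to $\sqrt q\,x$.
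\end{fact}
We call $z_1,\dots,z_q$ the {\em views} of $x$, and apply the same operation to outliers.

\begin{fact}\label{fact:cos}
Let $I$ be an interval. Within any period, the set of $\theta$ with $\cos\theta\in I$ has measure at most $5\sqrt{|I|}$.
\end{fact}
This holds because $|\cos\theta-\cos\theta'|\ge2(\theta-\theta')^2/\pi^2$ on $[0,\pi]$. The next lemma is proved in Appendix~\ref{app:list}.

\begin{lemma}[List Reduction]\label{lem:list}
Given $r$, a list $H$, and a fresh batch of size $m\ge C\alpha^{-3}\ln(|H|/\delta)$, for a large constant $C$, one can compute in polynomial time a sublist of size at most $2/\alpha$. If $H$ has error at most $r$, then with probability $1-\delta$ the sublist has error at most $3r+r_0$ in Problem~1, and $O(r/\alpha)$ in Problem~2 when $s\le r$.
\end{lemma}

\section{Smoothed List-Decodable Mean Estimation Algorithm}\label{sec:mean}

Theorem~\ref{thm:main} follows from the next statement.

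\begin{proposition}\label{prop:main}
There is an algorithm with $\poly(n/(\alpha\sigma))$ samples and time that outputs $O(1/\alpha)$ vectors such that the following holds. If $E$ is fixed and $\mu$ is $\sigma$-spread, then the error is $O(r_0)$ with probability at least $0.9$ over $\mu$, the inliers and the algorithm's coins.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main} given Proposition~\ref{prop:main}]
Suppose that an algorithm fails with probability at most $\delta$ for every $\sigma$-spread $\mu$. Let $Z_E$ be the set of fixed means on which it fails with probability more than $\delta$. Then $\vol(Z_E\cap Q)<\sigma^n$, since otherwise a uniform point of $Z_E\cap Q$ would be $\sigma$-spread. This proves the theorem for $\delta=0.1$.

For general $\delta$, divide the input at random into $j+1$ parts, where $j=\lceil\ln(4/\delta)\rceil$. Run the algorithm just obtained on $j$ of them, with parameters $\alpha/2$ and $\sigma\delta/(4j)$. Use the last part to apply Lemma~\ref{lem:list} to the union of the lists. A $\sigma$-spread $\mu$ lies in one of the $j$ exceptional sets with probability at most $\delta/4$. If it lies in none, all runs fail with probability at most $10^{-j}\le\delta/4$. The division and the list reduction each fail with probability at most $\delta/4$. The first paragraph now applies.
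\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For (a) and (b), use Theorem~\ref{thm:main} with parameters $\sigma'=\sigma\delta/4$ and $\delta/2$. In (a), tile $\R^n$ by unit cubes. The suprema of the density of $\mu$ over these cubes sum to at most $(2/\sigma)^n$, so $\Pr[\mu\in Z_E]\le(2\sigma'/\sigma)^n\le\delta/2$. In (b) there are at most $\sigma^{-n}$ possible sets $E$, and their exceptional sets cover volume at most $\delta/2$ of the cube. In (c), each component receives an $\alpha$-fraction of the points except with negligible probability. The points not drawn from component $i$ are independent of $\xi_i$. Condition on them, apply (a) with failure probability $\alpha\delta$, and take a union bound over $i$.
\end{proof}

\paragraph{Overview of this Section.}
Sections~\ref{ssec:rank}--\ref{ssec:tree} build the subspace. Sections~\ref{ssec:decode} and~\ref{ssec:fit} extract a list from it. Section~\ref{ssec:together} proves Proposition~\ref{prop:main}.

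\subsection{Hiding a Rank-One Matrix}\label{ssec:rank}

The following lemma is an elementary relative of spectral averaging for rank-one perturbations~\cite{SW86}. It puts no restriction on the size or the rank of $J$.

\begin{lemma}\label{lem:rank}
Let $J$ be a real symmetric matrix, $u$ a real vector, and $\tau,\eta>0$. There is an interval $I=I(J,u)$ of length $4\tau/\eta$ with the following property. Let $\zeta\notin I$, let $M$ be real symmetric with $\|M-J-\zeta uu^T\|_F\le\tau$, and let $V$ be the span of the eigenvectors of $M$ whose eigenvalues exceed $\tau$ in absolute value. Then $\dist(u,V)^2\le\eta$.
\end{lemma}
\begin{proof}
Call $\zeta$ {\em bad} if some unit vector $f$ satisfies $\|(J+\zeta uu^T)f\|\le2\tau$ and $\langle f,u\rangle^2\ge\eta$. If $\dist(u,V)^2>\eta$, then the normalized projection of $u$ onto $V^\perp$ shows that $\zeta$ is bad. If $\zeta,\zeta'$ are bad, with witnesses $f,f'$, then by symmetry
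\[ |\zeta-\zeta'|\,\eta\le\left|f^T(J+\zeta uu^T)f'-f^T(J+\zeta'uu^T)f'\right|\le4\tau. \]
So the bad values lie in an interval of length $4\tau/\eta$.
\end{proof}

\subsection{Basic Compression Routine}\label{ssec:compress}

In the next routine, each point of a batch supplies a matrix $W_i$ and a number $\psi_i$, which we call its {\em probe}. We allow complex entries for use in Section~\ref{sec:reg}. It is essential that the filter in Step~2 does not read the probes.

\boxit{{\bf Algorithm} {\tt Compress}\\
Input: $W_1,\dots,W_m\in\C^{d\times d}$, probes $\psi_i\in\C$ with $|\psi_i|\le1$, and parameters $K\ge1$, $0<\tau<1$.
\begin{enumerate}
\item Replace by $0$ every $W_i$ with $\|W_i\|_F>\Theta:=8Kd^2/\tau$. Set all weights $w_i=1$.
\item While some $Z$ with $\|Z\|_F=1$ has $\frac1m\sum_iw_i|\langle Z,W_i\rangle|^2>16K^2/\tau^2$: let $s_i=|\langle Z,W_i\rangle|^2$ and $s_{\max}=\max_{i:w_i>0}s_i$, and multiply each $w_i$ by $1-s_i/s_{\max}$.
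\item Let $M$ be the symmetric part of $\mathrm{Re}\,\frac1m\sum_iw_i\psi_iW_i$.
\item Return the span $V$ of the eigenvectors of $M$ with eigenvalue outside $[-\tau,\tau]$.
\end{enumerate}}

\begin{lemma}\label{lem:compress}
{\tt Compress} runs in polynomial time and always returns a subspace of dimension at most $16K^2/\tau^4$. Let $S\subseteq[m]$ have size at least $\alpha m$. Suppose that the pairs $(W_i,\psi_i)$, $i\in S$, are independent copies of a pair satisfying
\[ \E|\langle Z,W\rangle|^2\le K\|Z\|_F^2\ \text{ for all }Z,\qquad \E[\psi W]=\zeta uu^T, \]
with $\zeta$ and $u$ real. Let $m\ge2\Theta^4/\delta$ and $\eta>0$. There is an interval $I$ of length at most $4\tau/(\alpha\eta)$, which is a function only of the parameters, $u$, $S$, $W_1,\dots,W_m$ and $(\psi_i)_{i\notin S}$, such that
\[ \Pr\left[\zeta\notin I\text{ and }\dist(u,V)^2>\eta\right]\le\delta. \]
\end{lemma}
\begin{proof}
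Each pass through Step~2 is an eigenvector computation and sets a weight to zero, so there are at most $m$ passes. On termination, Cauchy--Schwarz gives $|\frac1m\sum_iw_i\psi_i\langle Z,W_i\rangle|^2\le16K^2/\tau^2$ for all unit $Z$. Hence $\|M\|_F^2\le16K^2/\tau^2$, which bounds the dimension.

Write $\bar W$ for $W$ after Step~1. Since $\E\|W\|_F^2\le Kd^2$, we have $\|\E[\psi(W-\bar W)]\|_F\le Kd^2/\Theta=\tau/8$. We apply Chebyshev's inequality in Frobenius norm to the empirical second moment of $\bar W$ and to the empirical mean of $\psi\bar W$. Their variances are at most $\Theta^4/m$ and $\Theta^2/m$. So with probability $1-\delta$,
\[ \frac1m\sum_{i\in S}|\langle Z,\bar W_i\rangle|^2\le2K\ \text{ for all unit }Z,\qquad
\Big\|\frac1m\sum_{i\in S}\psi_i\bar W_i-\frac{|S|}m\zeta uu^T\Big\|_F\le\frac\tau4. \]
Assume this. A pass through Step~2 removes total weight more than $16K^2m/(\tau^2s_{\max})$, of which at most $2Km/s_{\max}$ comes from $S$. At most $m$ weight is removed overall, so $\frac1m\sum_{i\in S}(1-w_i)\le\tau^2/(8K)$. By Cauchy--Schwarz,
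\[ \Big\|\frac1m\sum_{i\in S}(1-w_i)\psi_i\bar W_i\Big\|_F\le\sqrt{\frac{\tau^2}{8K}\cdot2K}=\frac\tau2. \]
Let $J$ be the symmetric part of $\mathrm{Re}\,\frac1m\sum_{i\notin S}w_i\psi_i\bar W_i$. Then $\|M-J-\frac{|S|}m\zeta uu^T\|_F\le\tau$, and $J$ does not involve the probes of $S$. Lemma~\ref{lem:rank} gives the result with $I=\frac m{|S|}I(J,u)$.
\end{proof}

\subsection{Compression Trees}\label{ssec:tree}

\begin{definition}[Tree]
A {\em tree} of height $k$ and width $L$ is a sequence of real matrices $U_1,\dots,U_k$, each with between $1$ and $L$ rows, which are orthonormal. It defines
\[ \Gamma_0=I_{n+1},\qquad\Gamma_\ell=U_\ell(\Gamma_{\ell-1}\otimes\Gamma_{\ell-1}). \]
We write $D=2^k$ and $\Gamma=\Gamma_k$. For $\nu\in\R^n$, let $a_\nu$ be the unit vector along $(1,\nu/(2\sqrt D))$. The tree {\em captures} $\nu$ if $D\ge10^4\max\{1,\|\nu\|^4\}$ and $\|\Gamma a_\nu^{\otimes D}\|^2\ge1-10^{-4}$.
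\end{definition}

Each $\Gamma_\ell$ has orthonormal rows. It is never written down. Following the recursion, we can compute $\Gamma(v_1\otimes\dots\otimes v_D)$ for vectors $v_j$, and $\Gamma(M_1\otimes\dots\otimes M_D)\Gamma^T$ for matrices $M_j$, in time $\poly(n,L,D)$.

We grow trees one level at a time. At level $\ell$, each point of a batch supplies $q=2^{\ell+1}$ vectors $v_1,\dots,v_q\in\C^{n+1}$ and one or more probes.

\boxit{{\bf Algorithm} {\tt Grow} (level $\ell$)
\begin{enumerate}
\item Let $\Pi=\Gamma_{\ell-1}\otimes\Gamma_{\ell-1}$. For each point form
$W=\big(\Pi(v_1\otimes\dots\otimes v_{q/2})\big)\big(\Pi(v_{q/2+1}\otimes\dots\otimes v_q)\big)^T$.
\item Run {\tt Compress} once for each probe. Let the rows of $U_\ell$ be an orthonormal basis of the sum of the returned subspaces, or any unit vector if this sum is zero.
\end{enumerate}}

Suppose that for an inlier, the tensor $v=v_1\otimes\dots\otimes v_q$ and a probe $\psi$ satisfy
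\begin{equation}\label{eq:record}
\E[vv^*]\preceq KI,\qquad\E[\psi v]=\zeta\,a_\nu^{\otimes q}.
\end{equation}
Since $W$ is a rearrangement of $(\Pi\otimes\Pi)v$, Lemma~\ref{lem:compress} applies with $u=\Pi a_\nu^{\otimes q/2}$. We always take $\eta=10^{-4}/D$, and say that level $\ell$ {\em succeeds} if $u$ is within squared distance $\eta$ of the row space of $U_\ell$.

\begin{claim}\label{clm:levels}
If $D\ge10^4\max\{1,\|\nu\|^4\}$ and all $k$ levels succeed, then the tree captures $\nu$.
\end{claim}
\begin{proof}
Let $e_\ell=1-\|\Gamma_\ell a_\nu^{\otimes2^\ell}\|^2$. At level $\ell$ we have $\|u\|^2=(1-e_{\ell-1})^2$, so $e_\ell\le2e_{\ell-1}+\eta$. As $e_0=0$, we get $e_k\le D\eta$.
\end{proof}

\subsection{Decoding a Mean from a Density}\label{ssec:decode}

Let $G$ be the standard Gaussian law of $z=(z_1,\dots,z_D)\in(\R^n)^D$. Densities in this subsection are relative to the standard Gaussian. Put $\theta=\nu/\sqrt D$, and let $P_\nu$ be the law of $D$ independent samples from $N(\theta,I)$. Its density is $p(z)=\prod_jp_1(z_j)$, where $p_1(x)=e^{\langle\theta,x\rangle-\|\theta\|^2/2}$. By Fact~\ref{fact:split}, $P_\nu$ is the law of the $D$ views of a sample from $N(\nu,I)$.

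Let $\phi(x)=(1,x)$, and for a given tree let $F(z)=\Gamma(\phi(z_1)\otimes\dots\otimes\phi(z_D))$. Then $\E_G[FF^T]=I$. So for every $\Sigma\succeq0$ of trace one,
\[ q_\Sigma(z)=F(z)^T\Sigma F(z) \]
is a probability density. One of these densities is close to $p$.

\begin{lemma}\label{lem:approx}
If the tree captures $\nu$, there is a unit vector $f$ with $\Pr_{z\sim P_\nu}[\langle f,F(z)\rangle^2\ge p(z)/4]\ge0.99$.
\end{lemma}
\begin{proof}
Let $\chi=\|\theta\|^2/4$. A Gaussian integral gives $\E[\sqrt{p_1}\,\phi]=e^{-\chi/2}(1,\theta/2)$. Moreover,
\begin{equation}\label{eq:chi}
\big(e^{-\chi}(1+\chi)\big)^D\ge e^{-D\chi^2/2}\ge1-\frac{\|\nu\|^4}{32D}\ge1-10^{-4}.
\end{equation}
Hence the vector $\E_G[\sqrt p\,F]=(e^{-\chi}(1+\chi))^{D/2}\,\Gamma a_\nu^{\otimes D}$ has norm at least $1-10^{-4}$. Let $f$ be its direction. Then $\E_G(\sqrt p-\langle f,F\rangle)^2\le2\cdot10^{-4}$. Where $\langle f,F\rangle^2<p/4$, the integrand is at least $p/4$. So this event has $P_\nu$-probability at most $8\cdot10^{-4}$.
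\end{proof}

We obtain a marginal of $q_\Sigma$ by replacing $\phi(z_i)\phi(z_i)^T$ with $I$ for each variable that is integrated out. Consequently, for almost every $z_1,\dots,z_{j-1}$, the conditional density of $z_j$ has the form $q_j(x)=\phi(x)^T\Sigma_j\phi(x)$, where $\Sigma_j\succeq0$ has trace one and is computable in polynomial time. Its mean $\theta_j$ is twice the first column of $\Sigma_j$ with the first entry deleted. We define
\[ \mathtt{Decode}(\Sigma,z)=\{\sqrt D\,\theta_1,\dots,\sqrt D\,\theta_D\}. \]
The next lemma is a discrete analogue of F\"ollmer's formula relating entropy to drift (see~\cite{Leh13}).

\begin{lemma}\label{lem:decode}
Fix $\Sigma$, and let $\|\nu\|^2\le D$. With probability at least $0.9$ over $z\sim P_\nu$, some $\hat\nu\in\mathtt{Decode}(\Sigma,z)$ satisfies $\|\hat\nu-\nu\|^2\le10\ln\big(100\,p(z)/q_\Sigma(z)\big)$.
\end{lemma}
\begin{proof}
Let $\rho_j=\E_{x\sim N(0,I)}\sqrt{p_1(x)q_j(x)}$, a function of $z_1,\dots,z_{j-1}$. Under $P_\nu$, the variable $\rho_j^{-1}\sqrt{q_j(z_j)/p_1(z_j)}$ has conditional mean one. So the product of these variables has mean one, and by Markov's inequality, with probability $0.9$,
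\[ \sum_j(1-\rho_j)\le\sum_j\ln(1/\rho_j)\le\ln\big(10\sqrt{p(z)/q_\Sigma(z)}\big). \]
Let $e$ be a unit vector. The second moment of $\langle e,x\rangle$ is at most $2$ under $p_1$. It is at most $3$ under $q_j$, because $\E[\langle e,x\rangle^2\phi\phi^T]\preceq3I$ for standard Gaussian $x$. By Cauchy--Schwarz,
\[ \langle e,\theta_j-\theta\rangle^2\le\E\big[(\sqrt{q_j}-\sqrt{p_1})^2\big]\,\E\big[\langle e,x\rangle^2(\sqrt{q_j}+\sqrt{p_1})^2\big]\le2(1-\rho_j)\cdot10. \]
Thus $\min_jD\|\theta_j-\theta\|^2\le\sum_j\|\theta_j-\theta\|^2\le20\ln(10\sqrt{p/q_\Sigma})$.
\end{proof}

\subsection{Fitting a Density to Corrupted Data}\label{ssec:fit}

It remains to find $\Sigma$ with $q_\Sigma\ge\Omega(\alpha)\,p$ at most inliers. The first-order condition for maximum likelihood over a convex family (see~\cite{Lin83}) gives this. We need only an approximate version.

\begin{lemma}\label{lem:fit}
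Given nonzero $F_1,\dots,F_m\in\R^L$, one can compute in polynomial time a matrix $\Sigma\succ0$ of trace one such that $\frac1m\sum_i\langle f,F_i\rangle^2/(F_i^T\Sigma F_i)\le2$ for all unit vectors $f$.
\end{lemma}
\begin{proof}
Start from $\Sigma=I/L$. While an eigenvector computation finds a violating $f$, replace $\Sigma$ by $(1-t)\Sigma+tff^T$, where $t=1/(8m)$. The potential $\frac1m\sum_i\ln(F_i^T\Sigma F_i/\|F_i\|^2)$ starts at $-\ln L$ and is never positive. To bound its increase, scale the ratios $\langle f,F_i\rangle^2/(F_i^T\Sigma F_i)$ down to numbers $r_i$ with average exactly $2$. Then $r_i\le2m$, so the average of $(r_i-1)^2$ is at most $4m$. Since $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, the potential increases by at least
\[ \frac1m\sum_i\ln(1+t(r_i-1))\ge t-4mt^2=\frac1{16m}. \]
So there are at most $16m\ln L$ iterations.
\end{proof}

\begin{lemma}\label{lem:extract}
Suppose that a tree of width $L$ captures $\nu$. Take two fresh batches with inlier distribution $N(\nu,I)$, of size $m\ge C(L^2+\ln(1/\delta))/\alpha$ for a large constant $C$. In polynomial time one can compute at most $mD$ vectors such that, with probability $1-\delta$, one of them is within $r_0$ of $\nu$.
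\end{lemma}
\begin{proof}
Split every point into $D$ views $z$. Apply Lemma~\ref{lem:fit} to the nonzero vectors $F(z)$ of the first batch. Return the union of $\mathtt{Decode}(\Sigma,z)$ over the second batch, omitting undefined entries.

Let $f$ be given by Lemma~\ref{lem:approx}, and consider the set $\{z:\langle f,F\rangle^2>(100/\alpha)q_\Sigma\}$. By Markov's inequality it contains at most $0.02\alpha m$ points of the first batch, and so at most a $0.02$ fraction of its inliers. For every $\Sigma$ this set is a halfspace in the entries of $FF^T$, and such sets have VC dimension at most $L^2$. By the VC inequality, with probability $1-\delta/2$ its $P_\nu$-measure is at most $0.03$.

In that case $q_\Sigma\ge\alpha p/400$ with $P_\nu$-probability at least $0.96$. By Lemma~\ref{lem:decode}, each inlier of the second batch independently yields a vector within $\sqrt{10\ln(40000/\alpha)}=r_0$ of $\nu$ with probability at least $0.86$.
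\end{proof}

\subsection{Putting Everything Together: Proof of Proposition~\ref{prop:main}}\label{ssec:together}

Let $R_0=8r_0$. An inlier lies within $2\sqrt n$ of $\mu$ with probability at least $3/4$. So if $2\sqrt n\le R_0$, or if $n$ is bounded by a constant, it suffices to apply Lemma~\ref{lem:list} to the points of one batch. Assume from now on that $n$ is large and $R_0<2\sqrt n$.

Let $D=2^k$ be the least power of two with $D\ge10^4R_0^4$, so that $k=O(\log n)$. Set
\[ K=e^{2R_0^2},\qquad\eta=10^{-4}/D,\qquad\omega=(\sigma/4)^8,\qquad\tau=\alpha\eta\omega^2/200. \]
The following algorithm estimates $\mu_A$. It uses the preceding subsections in dimension $|A|$.

\boxit{{\bf Algorithm} {\tt EstimateHalf}\\
Input: a set $A\subset[n]$ with $|A|\le\lceil n/2\rceil$.
\begin{enumerate}
\item Let $H$ consist of the vectors $x_A$ from one batch, and let $R=2\sqrt n$. Mark all coordinates outside $A$ as unused.
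\item While $R\ge R_0$, perform the following round.
\begin{enumerate}
\item Let $\rho=R/R_0$. For $h\in H$ and a point $x$, write $x^h=(x_A-h+\sqrt{\rho^2-1}\,g)/\rho$, where $g$ is a fresh standard Gaussian.
\item For $\ell=1,\dots,k$: take a fresh batch and a uniformly random set $B$ of $\lfloor\sqrt n\rfloor$ unused coordinates, and mark these as used. For each $h\in H$, split every $x^h$ into $2D$ views $z_j$. Then {\tt Grow} level $\ell$ of a tree $\Gamma^h$, with vectors $v_j=(1,z_j/\sqrt2)$ for $j\le2^{\ell+1}$ and probes $\cos x_t$ for $t\in B$.
\item Take two fresh batches. For each $h\in H$, apply Lemma~\ref{lem:extract} to $\Gamma^h$ and the points $x^h$, and record $h+\rho\hat\nu$ for every vector $\hat\nu$ returned.
\item Apply Lemma~\ref{lem:list} with $r=R/8$ to the recorded vectors, using the coordinates in $A$ of a fresh batch. Call the result $H$, and halve $R$.
\end{enumerate}
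\item Return $H$.
\end{enumerate}}

There are $O(\log n)$ rounds and $O(\log^2n)$ levels in total, so at least $n/4$ coordinates always remain unused. All trees have width at most $16\sqrt nK^2/\tau^4=\poly(n/(\alpha\sigma))$. We take $m=\poly(n/(\alpha\sigma))$ large enough that Lemmas~\ref{lem:list}, \ref{lem:compress} and~\ref{lem:extract} apply with failure probability $n^{-2}$. The running time is then $\poly(n/(\alpha\sigma))$.

We maintain the invariant that $H$ contains a vector within $R$ of $\mu_A$. It holds initially with probability $1-n^{-2}$. Consider a round, let $h\in H$ be closest to $\mu_A$, and let $\nu=(\mu_A-h)/\rho$. For an inlier, $x^h\sim N(\nu,I)$, and the invariant gives $\|\nu\|\le R_0$. We analyze only the tree $\Gamma^h$.

\begin{claim}\label{clm:record}
If $\|\nu\|\le R_0$, then at every level and for every $t\notin A$, condition~\eqref{eq:record} holds for the probe $\cos x_t$ with $\zeta_t=c\cos\mu_t$. Here $c\ge1/2$ depends only on $\nu$ and the level.
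\end{claim}
\begin{proof}
Let $\theta=\nu/\sqrt D$. The vectors $z_j/\sqrt2$ are independent with law $N(\theta/2,I/2)$. For $(b,e)\in\R\times\R^{A}$,
\[ \E\langle(b,e),v_j\rangle^2=(b+\langle e,\theta\rangle/2)^2+\|e\|^2/2\le(1+\|\theta\|^2)(b^2+\|e\|^2), \]
where we used $b\langle e,\theta\rangle\le b^2\|\theta\|^2+\|e\|^2/4$. So $\E[vv^T]\preceq(1+R_0^2/D)^{2D}I\preceq KI$. Since $x_t$ is independent of the views,
\[ \E[v\cos x_t]=e^{-1/2}\cos(\mu_t)\,(1,\theta/2)^{\otimes q}. \]
Thus $c=e^{-1/2}(1+\|\theta\|^2/4)^{q/2}$.
\end{proof}

Fix a level. For each coordinate $t$ that is unused when the level begins, let $I_t$ be the interval that Lemma~\ref{lem:compress} associates with the probe $\cos x_t$. Say that $t$ is {\em predicted} if $c\cos\mu_t\in I_t$. This definition makes sense whether or not $t$ is chosen, and whether or not the invariant holds.

\begin{claim}\label{clm:predict}
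The probability that all coordinates of $B$ are predicted is at most $2^{-n}+2^{-\lfloor\sqrt n\rfloor}$.
\end{claim}
\begin{proof}
Write each inlier as $\mu+g$. Condition on all these vectors $g$, on all Gaussian noise generated by the algorithm, and on the sets $B$ of earlier levels. These are independent of $\mu$, which therefore remains $\sigma$-spread. Let $A^+$ consist of $A$ and the coordinates already used.

So far the algorithm has read only coordinates in $A^+$. Hence $h$, $\nu$, $c$, the lower levels of $\Gamma^h$, the vector $u$ and the current matrices $W_i$ are all functions of $\mu_{A^+}$. The probes of the outliers are constants. So every $I_t$ is a function of $\mu_{A^+}$. If $t$ is predicted, then $\cos\mu_t$ lies in an interval of length at most $8\tau/(\alpha\eta)=\omega^2/25$ determined by $\mu_{A^+}$. By Fact~\ref{fact:cos}, this confines $\mu_t$ to a set of measure at most $\omega$.

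By Fubini's theorem, the points of the unit cube at which $\lceil n/8\rceil$ given coordinates are all predicted have volume at most $\omega^{n/8}$. So at least $n/8$ coordinates are predicted with probability at most $2^n\sigma^{-n}\omega^{n/8}=2^{-n}$. Otherwise at most half of the unused coordinates are predicted. The set $B$ is chosen independently, so it consists entirely of these with probability at most $2^{-|B|}$.
\end{proof}

Suppose the invariant holds at the start of a round. By Claim~\ref{clm:record} and Lemma~\ref{lem:compress}, applied conditionally on $\mu$, $B$ and the earlier steps, the probability that a level fails although some $t\in B$ is not predicted is at most $\sqrt n\cdot n^{-2}$. If all levels succeed, then $\Gamma^h$ captures $\nu$ by Claim~\ref{clm:levels}. Step~2(c) then records a vector within $\rho r_0=R/8$ of $\mu_A$, and after Step~2(d) the error is at most $3R/8+r_0\le R/2$. Together with Claim~\ref{clm:predict}, this shows that {\tt EstimateHalf} returns a list with error at most $R_0$, except with probability
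\[ O(\log^2n)\big(2^{-n}+2^{-\lfloor\sqrt n\rfloor}+n^{-3/2}\big)\le0.04. \]

Finally, run {\tt EstimateHalf} on both halves of $[n]$, with separate batches. Concatenating the outputs in all ways gives $O(1/\alpha^2)$ vectors with error at most $\sqrt2R_0$. One more application of Lemma~\ref{lem:list} completes the proof of Proposition~\ref{prop:main}. \qed

\section{Smoothed List-Decodable Linear Regression}\label{sec:reg}

Throughout this section, $\beta$, $s$ and $\eps$ are as in Theorem~\ref{thm:reg}. Let $\Xi=2n/(\alpha\sigma\eps)$, and let $D=2^k$ be the least power of two with $D\ge10^4(\ln\Xi)^2/\eps^4$. We first recover $\beta$ from a coarse approximation to $2k$ of its coordinates, and then show how to find that approximation.

\subsection{Regression with a Hint}

\begin{proposition}\label{prop:hint}
Fix $B\subset[n]$ with $|B|=2k$ and $\rho\in[\eps,1]$. Let $w=\rho/\sqrt{2k}$, and let $\bar\beta$ be the point of $w\Z^B$ nearest to $\beta_B$. There is an algorithm that, given $B$, $\rho$ and $\bar\beta$, uses $\poly(\Xi)$ samples and time and returns a list with error at most $C_1\rho$, where $C_1\ge1$ is a universal constant. It fails with probability $O(k/n)$ over $\beta$, the inliers and its coins.
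\end{proposition}

\begin{proof}
Let $A=[n]\setminus B$, and divide $B$ into pairs $(t_\ell,t'_\ell)$ for $\ell\le k$. Put
\[ \Lambda=\sqrt{\ln\Xi}/\rho,\qquad\kappa=\Lambda/(2\sqrt D),\qquad\nu=\Lambda\beta_A,\qquad b=\beta_B-\bar\beta. \]
Then $\|b\|\le\rho/2$, $D\ge10^4\max\{1,\|\nu\|^4\}$, and $a_\nu$ is the unit vector along $(1,\kappa\beta_A)$. We use $K=1$ and a value $\tau=1/\poly(\Xi)$ chosen below.

\boxit{{\bf Algorithm} {\tt RegressWithHint}
\begin{enumerate}
\item For $\ell=1,\dots,k$: let $q=2^{\ell+1}$ and $\lambda=\kappa\sqrt q$. Take a fresh batch and split each $x_A$ into $q$ views $z_j$. Then {\tt Grow} level $\ell$ with
\[ v_j=(1,-\ii z_j),\qquad\psi=\exp\big(\ii\lambda(y-\langle\bar\beta,x_B\rangle)+\ii x_{t_\ell}\big). \]
\item Let $L$ be the number of rows of $\Gamma$, and let $\Sigma=I/L$. Draw $\lceil5L\ln n\rceil$ samples $z$ from $q_\Sigma$.
\item Return $(\hat\nu/\Lambda,\bar\beta)$ for every such $z$ and every $\hat\nu\in\mathtt{Decode}(\Sigma,z)$.
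\end{enumerate}}

\noindent{\em Moments.}
Consider level $\ell$ and write $t=t_\ell$. For an inlier, the $z_j$ are independent standard Gaussians, so $\E[vv^*]=I$. We have $\lambda\langle\beta_A,x_A\rangle=\kappa\sum_j\langle\beta_A,z_j\rangle$. With $\chi=\kappa^2\|\beta_A\|^2$, we also have $\E[e^{\ii\kappa\langle\beta_A,z_j\rangle}v_j]=e^{-\chi/2}(1,\kappa\beta_A)$. The rest of the phase of $\psi$ is an independent centered Gaussian of variance $\lambda^2(\|b\|^2+s^2)+2\lambda b_t+1$. So \eqref{eq:record} holds with
\[ \zeta=c\,e^{-\lambda b_t},\qquad c=\big(e^{-\chi}(1+\chi)\big)^{q/2}\exp\Big(-\frac{\lambda^2(\|b\|^2+s^2)+1}2\Big). \]
Note that $1/\sqrt D\le\lambda\le\Lambda$ and $s\le\rho$. Using \eqref{eq:chi}, we get $ce^{-\lambda x}\ge\Xi^{-2}$ for $|x|\le\rho/2$. On this range the derivative of $ce^{-\lambda x}$ therefore has magnitude at least $\Xi^{-2}/\sqrt D$. If $\zeta$ lies in the interval $I$ of Lemma~\ref{lem:compress}, then $b_t$ lies in an interval $I'$, determined by $I$ and $c$, of length at most
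\[ \omega=4\tau\,\Xi^2\sqrt D/(\alpha\eta). \]

\noindent{\em Unpredictability.}
An earlier level $j<\ell$ sees a point only through $x_A$, $x_{t_j}$ and $y-\langle\bar\beta,x_B\rangle$. For an inlier, the last quantity can be written as
\[ \langle\beta_A,x_A\rangle+b_{t_j}x_{t_j}+\big(\|b\|^2-b_{t_j}^2+s^2\big)^{1/2}g, \]
where $g$ is a standard Gaussian independent of $x_A$, $x_{t_j}$ and $\beta$. Condition on these variables $x_A,x_{t_j},g$ for the inliers of earlier levels, on $x_A$ for the current inliers, on the algorithm's coins, and on all coordinates of $\beta$ outside the current pair. The pair $(\beta_{t_\ell},\beta_{t'_\ell})$ is still uniform on a square of side $\sigma$. The quantities $c$, $u$, $W_i$ and the outliers' probes depend on this pair only through its grid cell and the radius $r=\|(b_{t_\ell},b_{t'_\ell})\|$. Hence the same holds for $I'$.

The square meets at most $(\sigma/w+2)^2$ cells. In each cell, use polar coordinates about the grid point. By Fact~\ref{fact:cos}, the part of the cell where $b_t\in I'$ has area at most $\int_0^w5\sqrt{\omega/r}\,r\,dr\le4\sqrt\omega$. Therefore
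\[ \Pr[\zeta\in I]\le4\sqrt\omega\,(1/w+2/\sigma)^2. \]
We choose $\tau=1/\poly(\Xi)$ so that this is at most $1/n$, and apply Lemma~\ref{lem:compress} with $\delta=1/n$. By Claim~\ref{clm:levels}, the tree captures $\nu$ with probability at least $1-2k/n$. Also $L\le16/\tau^4=\poly(\Xi)$.

\medskip\noindent{\em Decoding.}
We sample from $q_\Sigma$ one variable at a time, by rejection. Each conditional density is at most $\|\phi(x)\|^2$, which is $|A|+1$ times the density of an explicit radial distribution. So polynomially many trials suffice except with probability $1/n$.

For every unit $f$ we have $q_\Sigma\ge\langle f,F\rangle^2/L$. By Lemmas~\ref{lem:approx} and~\ref{lem:decode}, there is a set of $P_\nu$-measure at least $0.89$ on which $q_\Sigma\ge p/(4L)$ and $\mathtt{Decode}$ has squared error at most $10\ln(400L)$. Under $q_\Sigma$ this set has measure at least $1/(5L)$. So one of our samples lies in it with probability at least $1-1/n$. The error of the output is then at most
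\[ \sqrt{10\ln(400L)}/\Lambda+\|b\|=O(\rho), \]
because $\ln(400L)=O(\ln\Xi)$.
\end{proof}

\subsection{Putting Everything Together: Proof of Theorem~\ref{thm:reg}}

It suffices to produce the long list, as the short one then follows from Lemma~\ref{lem:list}. If $n$ is bounded in terms of $\gamma$, or if $\ln\Xi\ge n^2$, we return an $\eps$-net of the unit ball. It has size $O(1/\eps)^n$, which is $O_\gamma(1)$ or $\Xi^{O(\gamma)}$ respectively. So assume that $n$ is large and $k=O(\gamma\log n)$.

We maintain a list $H$ with error at most $R$, starting from $H=\{0\}$ and $R=1$. While $R>C_1\eps$, we do the following. Choose a uniformly random $B\subset[n]$ of size $2k$, and put $\rho=\max\{\eps,Rn^{-1/4}\}$. For every $h\in H$ and every point of $w\Z^B$ within $2\rho$ of $h_B$, run {\tt RegressWithHint} with that point as the hint. Replace $H$ by the union of the outputs, and $R$ by $C_1\rho$.

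Let $h\in H$ be within $R$ of $\beta$. Then $\E_B\|h_B-\beta_B\|^2\le2kR^2/n$, so $\|h_B-\beta_B\|\le\rho$ except with probability $2k/\sqrt n$. In that case the correct hint $\bar\beta$ is among those tried. The run with the correct hint does not depend on $H$, and $B$ is independent of $\beta$. So by Proposition~\ref{prop:hint} that run fails with probability $O(k/n)$, with no conditioning on earlier rounds.

For large $n$, each round either divides $R$ by at least $n^{1/5}$ or ends with $R=C_1\eps$. So there are $O(\gamma)$ rounds, and the total failure probability is $O(\gamma k/\sqrt n)\le0.05$. A ball of radius $2\rho=2w\sqrt{2k}$ in dimension $2k$ contains $2^{O(k)}=\poly(\Xi)$ grid points, so each round multiplies $|H|$ by $\poly(\Xi)$. The list size and running time are $\Xi^{O(\gamma)}=(n/(\alpha\sigma))^{O(\gamma^2)}$. \qed

\section{Error and SQ Lower Bounds}\label{sec:lb}

\subsection{The Error Remains Optimal}

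The worst-case lower bound of~\cite{DKS18} uses one density that dominates many separated Gaussians. After smoothing, the learner might recognize the true Gaussian by its perturbation. The adversary can prevent this by simulating a perturbation of each decoy.

\begin{proposition}\label{prop:lb}
For every $\gamma\ge1$ there is $c>0$ such that the following holds. Let $\alpha\le c$, $n\ge2\alpha^{-\gamma}$, $\sigma\le n^{-2}$ and $100/\alpha\le N\le\exp(c/\sqrt\sigma)$. For every algorithm that takes $N$ points and outputs at most $\alpha^{-\gamma}$ vectors, there are a multiset $E$ of at most $(1-\alpha)N$ outliers and a cube of side $\sigma$ such that, for $\mu$ uniform in the cube, the error is at least $c\sqrt{\log(1/\alpha)}$ with probability at least $0.4$.
\end{proposition}
\begin{proof}
Let $M=\lceil2\alpha^{-\gamma}\rceil\le n$ and $\Delta=\ln(1/(4\alpha))/\sqrt{2\ln M}$. For $j\le M$, let $G_j$ be the density of $N(\Delta e_j,I)$. With $a=\sqrt{2\ln M}/\Delta\ge1$ and $g\sim N(0,I)$,
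\[ \int\max_jG_j\le\E\max_je^{\Delta g_j}\le M^{1/a}e^{a\Delta^2/2}=\frac1{4\alpha}. \]
So there is a probability density $Y\ge4\alpha\max_jG_j$.

Draw $\xi_1,\dots,\xi_M$ independently and uniformly from $[0,\sigma]^n$. Let $r_j$ be the likelihood ratio of $N(\Delta e_j+\xi_j,I)$ to $G_j$. Clip $r_j-1$ to $[-\frac1{4M},\frac1{4M}]$ and subtract the mean under $G_j$, obtaining a function $f_j$ with $|f_j|\le1/(2M)$. Since $M\|\xi_j\|\le\sigma^{1/4}$, Gaussian tail bounds show that the density $(1+f_j)G_j$ is within total variation distance $\exp(-\Omega(1/\sqrt\sigma))$ of $N(\Delta e_j+\xi_j,I)$.

Let $X=Y+2\alpha\sum_if_iG_i$. For each $j$,
\[ X=2\alpha(1+f_j)G_j+\Big(Y-2\alpha G_j+2\alpha\sum_{i\ne j}f_iG_i\Big). \]
The second term is nonnegative, has mass $1-2\alpha$, and does not depend on $\xi_j$. Run the algorithm on $N$ samples from $X$. The points $\Delta e_j+\xi_j$ are pairwise at distance at least $\Delta$, so the list is $\Delta/2$-far from at least half of them. Fix a $j$ for which this happens with probability at least $1/2$.

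Regard the samples from the second term as outliers. There are more than $(1-\alpha)N$ of them with probability at most $0.05$. Replacing the other samples by samples from $N(\Delta e_j+\xi_j,I)$ changes probabilities by at most $0.05$. The outliers are independent of $\xi_j$, so averaging over them yields the required $E$ for the cube $\Delta e_j+[0,\sigma]^n$.
\end{proof}

\subsection{The Dependence on the Perturbation}

An SQ algorithm accesses the distribution $\alpha N(\mu,I)+(1-\alpha)X_0$ through expectations of $[-1,1]$-valued functions, each answered up to an additive tolerance. We use the following result~\cite[Theorem 1.6]{DKS18}. For each $d$ there is $c_d>0$ such that, for large $n$, an SQ algorithm with $\poly(n)$ queries and hypotheses that has worst-case error $c_d\alpha^{-1/d}$ needs tolerance at most $2^{O(\alpha^{-2/d})}n^{-\Omega(d)}$.

\begin{proposition}\label{prop:sq}
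Fix $\gamma,C\ge1$ and a sufficiently small constant $\alpha$. Let $n$ be large and $\sigma=n^{-\gamma}$. Suppose that an SQ algorithm with $\poly(n)$ queries and hypotheses has error $C\sqrt{\log(1/\alpha)}$ with probability $0.9$, whenever $X_0$ is fixed and $\mu$ is uniform in a cube of side $\sigma$. Then it uses tolerance at most $\sigma\sqrt n$.
\end{proposition}
\begin{proof}
Suppose that all its tolerances exceed $\sigma\sqrt n$. Replacing a mean $\mu_0$ by any $\mu\in\mu_0+[0,\sigma]^n$ changes each expectation by at most $\alpha\sigma\sqrt n$. So answers of tolerance $\sigma\sqrt n/2$ for $\mu_0$ are valid answers for every such $\mu$. The algorithm therefore has worst-case error $C\sqrt{\log(1/\alpha)}+1$ with tolerance $n^{1/2-\gamma}/2$. This contradicts the cited result when $d$ is large in terms of $\gamma$, and $\alpha$ is small in terms of $d$ and $C$.
\end{proof}

\begin{thebibliography}{DKKLMS16}
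\small

\bibitem[BBV08]{BBV08} M.-F. Balcan, A. Blum, and S. Vempala. A discriminative framework for clustering via similarity functions. In {\em STOC}, 2008.

\bibitem[BCMV14]{BCMV14} A. Bhaskara, M. Charikar, A. Moitra, and A. Vijayaraghavan. Smoothed analysis of tensor decompositions. In {\em STOC}, 2014.

\bibitem[CCKL25]{CCKL25} Z. Chen, S. Compton, D. Kane, and J. Li. High-accuracy list-decodable mean estimation. arXiv:2511.17822, 2025.

\bibitem[CK26]{CK26} S. Chen and A. Kalavasis. Learning Gaussian mixture models using PSD density fitting. arXiv:2612.38154, 2026.

\bibitem[CSV17]{CSV17} M. Charikar, J. Steinhardt, and G. Valiant. Learning from untrusted data. In {\em STOC}, 2017.

\bibitem[DK24]{DK24} I. Diakonikolas and D. M. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669, 2024.

\bibitem[DKKLMS16]{DKKLMS16} I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra, and A. Stewart. Robust estimators in high dimensions without the computational intractability. In {\em FOCS}, 2016.

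\bibitem[DKKPP22]{DKKPP22} I. Diakonikolas, D. M. Kane, S. Karmalkar, A. Pensia, and T. Pittas. List-decodable sparse mean estimation via difference-of-pairs filtering. In {\em NeurIPS}, 2022.

\bibitem[DKPPS21]{DKPPS21} I. Diakonikolas, D. M. Kane, A. Pensia, T. Pittas, and A. Stewart. Statistical query lower bounds for list-decodable linear regression. In {\em NeurIPS}, 2021. arXiv:2106.09689.

\bibitem[DKS18]{DKS18} I. Diakonikolas, D. M. Kane, and A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. In {\em STOC}, 2018. arXiv:1711.07211.

\bibitem[GHK15]{GHK15} R. Ge, Q. Huang, and S. M. Kakade. Learning mixtures of Gaussians in high dimensions. In {\em STOC}, 2015.

\bibitem[IK22]{IK22} M. Ivkov and P. K. Kothari. List-decodable covariance estimation. In {\em STOC}, 2022.

\bibitem[KKK19]{KKK19} S. Karmalkar, A. R. Klivans, and P. K. Kothari. List-decodable linear regression. In {\em NeurIPS}, 2019.

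\bibitem[KSS18]{KSS18} P. K. Kothari, J. Steinhardt, and D. Steurer. Robust moment estimation and improved clustering via sum of squares. In {\em STOC}, 2018.

\bibitem[KST09]{KST09} A. T. Kalai, A. Samorodnitsky, and S.-H. Teng. Learning and smoothed analysis. In {\em FOCS}, 2009.

\bibitem[LDWR21]{LDWR21} J. Leiner, B. Duan, L. Wasserman, and A. Ramdas. Data fission: splitting a single data point. arXiv:2112.11079, 2021.

\bibitem[Leh13]{Leh13} J. Lehec. Representation formula for the entropy and functional inequalities. {\em Ann. Inst. H. Poincar\'e Probab. Statist.}, 49, 2013.

\bibitem[Lin83]{Lin83} B. G. Lindsay. The geometry of mixture likelihoods: a general theory. {\em Ann. Statist.}, 11, 1983.

\bibitem[LL22]{LL22} A. Liu and J. Li. Clustering mixtures with almost optimal separation in polynomial time. In {\em STOC}, 2022.

\bibitem[LRV16]{LRV16} K. A. Lai, A. B. Rao, and S. Vempala. Agnostic estimation of mean and covariance. In {\em FOCS}, 2016.

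\bibitem[MBR20]{MBR20} U. Marteau-Ferey, F. Bach, and A. Rudi. Non-parametric models for non-negative functions. In {\em NeurIPS}, 2020.

\bibitem[RY20]{RY20} P. Raghavendra and M. Yau. List decodable learning via sum of squares. In {\em SODA}, 2020.

\bibitem[ST04]{ST04} D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. {\em J. ACM}, 51, 2004.

\bibitem[SW86]{SW86} B. Simon and T. Wolff. Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians. {\em Comm. Pure Appl. Math.}, 39, 1986.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:list}}\label{app:list}

We use a linear programming form of the packing argument in~\cite{DKS18}. The {\em loss} of a hypothesis $h$ at a point is $\|x-h\|$ in Problem~1 and $|y-\langle h,x\rangle|$ in Problem~2. We say that $h$ {\em beats} $h'$ at the point if its loss is strictly smaller. Two hypotheses are {\em far} if their distance exceeds $\Delta$, where $\Delta=2r+r_0$ in Problem~1 and $\Delta=100r/\alpha$ in Problem~2.

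Let $h^*\in H$ have error at most $r$, and let $h$ be far from $h^*$. We claim that $h^*$ beats $h$ at an inlier with probability at least $1-\alpha/20$. In Problem~1, failure requires $x-\mu$ to have a component of at least $r_0/2$ in the direction of $h-h^*$. This has probability at most $e^{-r_0^2/8}\le\alpha/20$. In Problem~2, write $\langle h^*-h,x\rangle=\|h^*-h\|\,g$ and $y-\langle h^*,x\rangle=a g+a'g'$, where $g,g'$ are independent standard Gaussians and $|a|,|a'|\le2r$. Failure implies $(\Delta-4r)|g|\le4r|g'|$, which has probability at most $4r/(\Delta-4r)\le\alpha/20$.

Call $h\in H$ {\em plausible} if there are weights $w^h\in[0,1]^m$ of total $\alpha m$ such that, for every $h'\in H$ far from $h$, the points at which $h$ does not beat $h'$ have weight at most $\alpha^2m/10$. This is a linear program. By Hoeffding's inequality and a union bound, uniform weights on the inliers show that $h^*$ is plausible with probability $1-\delta$. We return a maximal set of pairwise far plausible hypotheses. When $h^*$ is plausible, this set contains a vector within $\Delta$ of $h^*$, so its error is at most $r+\Delta$.

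Suppose that the set has $j$ elements. At each point, at least one of any two of them fails to beat the other, so $\langle w^h,w^{h'}\rangle\le\alpha^2m/5$. By Cauchy--Schwarz,
\[ (j\alpha m)^2\le m\,\Big\|\sum_hw^h\Big\|^2\le m\big(j\alpha m+j^2\alpha^2m/5\big). \]
Hence $j\le5/(4\alpha)$. \qed

\end{document}
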